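\documentclass[11pt,journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NS}{\mathrm{NS}}
\newcommand{\Th}{\Theta_{\NS}}
\newcommand{\Uh}{\widehat\Upsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\title{Semidefinite Programming Upper Bounds with Dimension-Free Accuracy for Quantum No-Signalling-Assisted Zero-Error Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

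\begin{document}
\maketitle

\begin{abstract}
Let \(K\) be the Kraus operator space of a finite-dimensional quantum channel, and let \(\log_2\Th(K)\) be its zero-error capacity with quantum no-signalling assistance. Li and Li recently bounded \(\Th\) by a multiplicative semidefinite program (SDP) \(\Gamma\), which can be arbitrarily large while \(\Th<2\). We construct SDP upper bounds whose accuracy does not depend on the dimensions. The first, \(\Lambda\), is exactly multiplicative, equals \(\Th\) for classical--quantum channels, and satisfies \(\Th\leq\Lambda\leq\Th^2\). The second satisfies \(\Th\leq\Xi\leq\min\{\Gamma,\Lambda,4\Uh(4+\log_2\Uh)\}\), where \(\Uh\) is the activated one-shot value. Neither the exponent \(2\) nor the order of the logarithmic factor can be improved. Our main result gives, for each \(0<\varepsilon\leq1\), an explicit SDP \(\Gamma_\varepsilon\) such that \(\Th\leq\Gamma_\varepsilon\leq\min\{\Gamma,\Th^{1+\varepsilon}\}\) for all channels. It uses no tensor power of the channel, and its size exceeds that of \(\Gamma\) by a factor \(2^{O(\log^2(2/\varepsilon))}\). Finally, we determine the capacity of the amplitude damping channel: it is the escape rate of a quadratic polynomial. It follows that no finite SDP with coefficients depending semialgebraically on \(K\) equals \(\Th\) for all qubit channels.
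\end{abstract}

\begin{IEEEkeywords}
Zero-error capacity, no-signalling assistance, semidefinite programming, regularization, amplitude damping channel.
\end{IEEEkeywords}

\section{Introduction}

A zero-error code must allow the receiver to identify every message with certainty. Shannon defined the best rate of such codes as a limit over growing block lengths \cite{Shannon}. Lov\'asz showed how to control this limit by a semidefinite program (SDP) that bounds the one-shot code size and is multiplicative \cite{Lovasz}. If the parties share no-signalling correlations, the capacity of a classical channel is given exactly by a linear program \cite{CLMW}. Duan and Winter developed the corresponding theory for quantum channels and quantum no-signalling (QNS) correlations, and found an exact SDP for classical--quantum channels \cite{DuanWinter}. This paper determines how close an SDP can come to the capacity of a general channel.

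Let \(\mathcal N:\mathcal L(A)\to\mathcal L(B)\) be a channel, and let \(K\) be the span of its Kraus operators. Write \(P\) for the support projection of its Choi operator on \(A\otimes B\), and put \(Q:=I-P\). The activated one-shot value of Duan and Wang \cite{DuanWang} is
\begin{equation}
\begin{aligned}
\Uh(K)=\max\quad&\Tr S\\
\mathrm{s.t.}\quad&0\preceq U\preceq S\otimes I_B,\quad \Tr_AU\preceq I_B,\\
&\Tr[P(S\otimes I_B-U)]=0.
\end{aligned}
\label{sdp:Umax}
\end{equation}
They showed that strong duality holds, so that
\begin{equation}
\begin{aligned}
\Uh(K)=\inf\quad&\Tr T\\
\mathrm{s.t.}\quad&T\succeq0,\quad V=V^\dagger\preceq I_A\otimes T,\\
&\Tr_BV\succeq I_A,\quad QVQ\preceq0,
\end{aligned}
\label{sdp:Umin}
\end{equation}
and that the QNS-assisted zero-error capacity \(C_{0,\NS}\) satisfies
\begin{equation}
\Th(K):=2^{C_{0,\NS}(K)}=\lim_{n\to\infty}\Uh(K^{\otimes n})^{1/n}=\sup_{n\geq1}\Uh(K^{\otimes n})^{1/n}.
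\label{eq:reg}
\end{equation}

Our starting point is the work of Li and Li \cite{LiLi}. In its normalized form, their parameter is
\begin{equation}
\begin{aligned}
\Gamma(K)=\min\quad&\tfrac12\Tr(T_0+T_1)\\
\mathrm{s.t.}\quad&PX=X,\quad\Tr_BX=I_A,\quad
\begin{pmatrix}I_A\otimes T_0&X\\X^\dagger&I_A\otimes T_1\end{pmatrix}\succeq0.
\end{aligned}
\label{sdp:Gamma}
\end{equation}
They proved that \(\Gamma\) is multiplicative and that \(\Th\leq\Gamma\leq\Sigma^-\leq\Gamma^2\), where \(\Sigma^-\) is the simulation bound of Wang and Duan \cite{WangDuan}. Thus \(\Gamma\) stays close to a simulation parameter, but it need not stay close to the capacity. Their classical--quantum examples with output dimension \(r\) have \(\Gamma=\sqrt r\) and \(\Th<2\) \cite[Sec.~V-E]{LiLi}.

Another bound comes from R\'enyi information. Cheng and Berta showed that the regularized Petz information of order \(\alpha\in(0,1)\) of a channel is at most its sandwiched information of order \(1/(2-\alpha)\) \cite{ChengBerta}. At the zero-error end \(\alpha\to0\), this bound becomes \(\widetilde I_{1/2}(\mathcal N)\).

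We first introduce an exactly multiplicative SDP \(\Lambda\) with
\[
\Th(K)\leq\Lambda(K)\leq\Th(K)^2 .
\]
It determines the capacity of every channel within a factor of two. It is exact for classical--quantum channels, and \(\log_2\Lambda(K)\leq\widetilde I_{1/2}(\mathcal N)\). The parameters \(\Lambda\) and \(\Gamma\) are incomparable, but a submultiplicative SDP \(\Xi\) of twice the size lies below both:
\[
\Th(K)\leq\Xi(K)\leq\min\bigl\{\Gamma(K),\ \Lambda(K),\ 4\Uh(K)\bigl(4+\log_2\Uh(K)\bigr)\bigr\}.
\]
In particular, regularization adds at most \(\log_2(4+\log_2\Uh)+2\) bits to \(\log_2\Uh\). We show that this estimate is optimal up to an additive constant, and that the exponent \(2\) is optimal for \(\Lambda\).

Our main result is that SDPs reach any relative accuracy, uniformly over all channels. For each \(0<\varepsilon\leq1\) we give an explicit SDP \(\Gamma_\varepsilon\) with
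\[
\Th(K)\leq\Gamma_\varepsilon(K)\leq\min\bigl\{\Xi(K),\ \Th(K)^{1+\varepsilon}\bigr\}.
\]
The program consists of \(2^{O(\log^2(2/\varepsilon))}\) blocks of the size of \eqref{sdp:Gamma}, coupled by linear constraints and matrix inequalities on \(A\). The number of blocks is large, but it depends on neither the channel nor its dimensions. By comparison, the hierarchies for regularized channel divergences in \cite{FawziFawzi,FST,XuFang} work on tensor powers and are efficient when the dimensions are fixed. We prove exact multiplicativity only for \(\Lambda\), and do not claim it for \(\Xi\) or \(\Gamma_\varepsilon\).

One cannot take \(\varepsilon=0\). For the amplitude damping channel with damping probability \(0<\gamma<1\), we prove
\[
C_{0,\NS}=\lim_{m\to\infty}2^{-m}\log_2x_m,\qquad x_0=1,\quad x_{m+1}=x_m^2+1-\gamma .
\]
The one-shot problem for this channel was solved in \cite{ParkLee}, and the capacity is listed as unknown in \cite{DuanWang}. Our formula is not semialgebraic in \(\gamma\). Hence no finite SDP whose coefficients are semialgebraic functions of \(P\) gives the capacity of all qubit channels.

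Several tools are borrowed. The combination of \(PX=X\) with a \(2\times2\) block constraint, and its tensorization through a principal submatrix, come from \cite{LiLi}. Our block constraint is also a relative of the SDPs for state and channel fidelity \cite{Watrous,KatariyaWilde}. Pinching over geometric ranges of eigenvalues is used as in \cite{TomamichelHayashi}. The program \(\Gamma_\varepsilon\) is modelled on complex interpolation \cite{Calderon} in its periodic form \cite{Cwikel}, and its analysis uses Hirschman's inequality \cite{Hirschman}, which was applied to quantum information in \cite{SBT}.

Section~II collects notation and standard facts. Sections~III, IV and~V treat \(\Lambda\), \(\Xi\) and \(\Gamma_\varepsilon\), respectively; the main result is Theorem~\ref{thm:main}. Section~VI solves the amplitude damping channel, and Section~VII constructs the extremal families. The two duality arguments are placed in the appendices.

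\section{Preliminaries}

\subsection{Operator Notation and Kraus Operator Spaces}

Every Hilbert space below has finite dimension. We write \(\log\) for the binary logarithm and \(\ln\) for the natural one. The operator, trace and Hilbert--Schmidt norms are \(\|\cdot\|\), \(\|\cdot\|_1\) and \(\|\cdot\|_2\). The dual of a norm \(\nu\) on \(\mathcal L(A)\) is \(\nu^*(H):=\max\{|\Tr HZ|:\nu(Z)\leq1\}\).

A Choi operator is an operator \(J\succeq0\) on \(A\otimes B\) with \(\Tr_BJ=I_A\). Throughout, \(K\) is the Kraus operator space of a channel, and we identify it with the subspace \(\ran J=\ran P\). Tensor factors are reordered without comment, so \(K_1\otimes K_2\) has projection \(P_1\otimes P_2\). We drop the argument \(K\) when it is clear.

We call \(S\) \emph{feasible for \(K\)} if \((S,U)\) satisfies the constraints of \eqref{sdp:Umax} for some \(U\). Every density operator is feasible, with \(U=S\otimes I_B\). In particular \(\Uh\geq1\).

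Two facts about matrices are used repeatedly. First,
\begin{equation}
\begin{pmatrix}F_i&X_i\\X_i^\dagger&Y_i\end{pmatrix}\succeq0\ \ (i=1,2)
\quad\Longrightarrow\quad
\begin{pmatrix}F_1\otimes F_2&X_1\otimes X_2\\X_1^\dagger\otimes X_2^\dagger&Y_1\otimes Y_2\end{pmatrix}\succeq0,
\label{eq:tensor}
\end{equation}
because the last matrix is a principal submatrix of the tensor product of the first two. Second, by Douglas' lemma \cite{Douglas}, \(MM^\dagger\preceq NN^\dagger\) implies \(M=NC\) for some \(C\) with \(\|C\|\leq1\).

\subsection{Two Inequalities from Analysis}

Let \(g\) be a trigonometric polynomial of degree at most \(N\) with values in a space with norm \(\nu\). Bernstein's inequality gives \(\sup\nu(g')\leq N\sup\nu(g)\). Every real number lies within \(\pi/L\) of a multiple of \(2\pi/L\), so for integers \(L>\pi N\),
\begin{equation}
\sup_{\theta\in\mathbb R}\nu(g(\theta))\leq\Bigl(1-\frac{\pi N}{L}\Bigr)^{-1}\max_{1\leq\ell\leq L}\nu\bigl(g(2\pi\ell/L)\bigr).
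\label{eq:sampling}
\end{equation}

Next, let \(f\) be entire, of at most exponential growth on the strip \(|\im z|\leq\eta\), and such that \(f(\bar z)=\overline{f(z)}\). Hirschman's inequality \cite{Hirschman} states that
\begin{equation}
\ln|f(0)|\leq\int_{\mathbb R}\ln|f(x+\ii\eta)|\,\beta_\eta(x)\,dx,
\qquad\beta_\eta(x):=\frac1{2\eta\cosh(\pi x/2\eta)}.
\label{eq:hirschman}
\end{equation}
The function \(\beta_\eta\) is a probability density.

\section{An Exactly Multiplicative Upper Bound \texorpdfstring{$\Lambda$}{Lambda}}

\subsection{Construction and Basic Properties}

All our programs are assembled from a single semidefinite constraint.

\begin{definition}
A triple \((Z,R,t)\in\mathcal L(A)\times\Herm(A)\times\mathbb R\) is a \emph{link} for \(K\) if there are \(F,X\in\mathcal L(A\otimes B)\) and \(T\in\mathcal L(B)\) with
\begin{equation}
PX=X,\quad\Tr_BX=Z,\quad\Tr_BF\preceq R,\quad\Tr T\leq t,\quad
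\begin{pmatrix}F&X\\X^\dagger&I_A\otimes T\end{pmatrix}\succeq0.
\label{eq:link}
\end{equation}
We call \((F,X,T)\) a \emph{witness}, and we set
\[
\Lambda(K):=\inf\{t:(I_A,I_A,t)\text{ is a link for }K\}.
\]
\end{definition}

The links form a convex cone, which is closed under increasing \(R\) or \(t\). The witness \((J,J,\|J\|I_B)\) shows that \(\Lambda\) is finite.

\begin{lemma}\label{lem:links}
Let \((Z,R,t)\) be a link for \(K\).

\emph{(i)} We have \(R\succeq0\), \(t\geq0\) and \(ZZ^\dagger\preceq tR\).

\emph{(ii)} If \(a,b\geq0\) and \(\|C\|\leq1\), then \((abZC,a^2R,b^2t)\) is a link.

\emph{(iii)} If \((Z',R',t')\) is a link for \(K'\), then \((Z\otimes Z',R\otimes R',tt')\) is a link for \(K\otimes K'\).

\emph{(iv)} If \(S\) is feasible for \(K\), then \(|\Tr SZ|^2\leq t\Tr SR\).
\end{lemma}

\begin{IEEEproof}
Applying \(\Tr_B\) to each block in \eqref{eq:link} gives \(\begin{psmallmatrix}R&Z\\Z^\dagger&tI\end{psmallmatrix}\succeq0\), which implies (i). For (ii), take the congruence by \(\diag(aI,bC\otimes I_B)\) and use \(C^\dagger C\otimes T\preceq I_A\otimes T\). Part (iii) follows from \eqref{eq:tensor}.

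For (iv), the constraints of \eqref{sdp:Umax} force \((S\otimes I_B-U)P=0\). Hence \(\Tr SZ=\Tr[(S\otimes I_B)PX]=\Tr UX\). Applying the positive functional \(\Tr(U\,\cdot)\) to each block gives
\[
|\Tr UX|^2\leq\Tr(UF)\,\Tr[U(I_A\otimes T)]\leq(\Tr SR)\,t,
\]
where we used \(U\preceq S\otimes I_B\) and \(\Tr_AU\preceq I_B\).
\end{IEEEproof}

\subsection{One-Shot Comparison with \texorpdfstring{$\Uh$}{Upsilon-hat}}

Lemma~\ref{lem:links}(iv) turns links into upper bounds on \(\Uh\). The next result goes in the other direction, and it is the source of all our accuracy estimates.

\begin{proposition}\label{prop:oneshot}
For every \(t>\Uh(K)\) there is a link \((Z,R,t)\) such that \(Z+Z^\dagger\succeq I_A+R\) and all singular values of \(Z\) lie in \((1/2,2t)\). Moreover, for every \(t\geq\Uh(K)\),
\begin{equation}
\Lambda(K)\leq1+(t-1)\bigl(\sqrt t+\sqrt{t-1}\bigr)^2\leq4t^2.
\label{eq:LambdaU}
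\end{equation}
\end{proposition}

\begin{IEEEproof}
By continuity we may assume \(t>\Uh\) throughout. Choose \((V,T)\) feasible in \eqref{sdp:Umin} with \(\Tr T=t\). Put \(M:=I_A\otimes T^{1/2}\) and \(Y:=M^2-V\succeq0\). Since \(QM^2Q\preceq QYQ\), there is a contraction \(C\) with \(QM=QY^{1/2}C\). The operator \(N:=M-Y^{1/2}C\) satisfies \(PN=N\) and \((M-N)(M-N)^\dagger\preceq Y\), that is,
\[
V\preceq NM+MN^\dagger-NN^\dagger .
\]
Let \(Z:=\Tr_B(NM)\) and \(R:=\Tr_B(NN^\dagger)\). Then \((NN^\dagger,NM,T)\) witnesses the link \((Z,R,t)\), and the partial trace of the last inequality gives \(Z+Z^\dagger-R\succeq I_A\). Consequently,
\begin{equation}
(Z-tI)(Z-tI)^\dagger+(tR-ZZ^\dagger)=t^2I-t(Z+Z^\dagger-R)\preceq(t^2-t)I .
\label{eq:disc}
\end{equation}
Both terms on the left are positive semidefinite. Thus the singular values of \(Z\) lie between \(t-\sqrt{t^2-t}>1/2\) and \(t+\sqrt{t^2-t}<2t\).

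To prove \eqref{eq:LambdaU}, write \(N=t^{-1}Z\otimes T^{1/2}+N_0\), so that \(\Tr_B(N_0M)=0\). The cross terms in \(R\) vanish, and \(\Tr_B(N_0N_0^\dagger)=R-t^{-1}ZZ^\dagger\preceq(t-1)I\) by \eqref{eq:disc}. Put \(N':=N(Z^{-1}\otimes I_B)\). Then \(PN'=N'\) and \(\Tr_B(N'M)=I_A\). The cross terms vanish again, so
\[
R':=\Tr_B(N'N'^\dagger)\preceq t^{-1}I+\|Z^{-1}\|^2\Tr_B(N_0N_0^\dagger).
\]
Since \((I_A,R',t)\) is a link, Lemma~\ref{lem:links}(ii) gives
\[
\Lambda\leq t\|R'\|\leq1+\frac{t(t-1)}{(t-\sqrt{t^2-t})^2}=1+(t-1)\bigl(\sqrt t+\sqrt{t-1}\bigr)^2 .
\]
The right-hand side is at most \(1+4t(t-1)\leq4t^2\).
\end{IEEEproof}

\subsection{Dual Pairs and Exact Tensor Multiplicativity}

Let \(H\in\mathcal L(A)\) and \(S\succeq0\). We call \((H,S)\) a \emph{dual pair} for \(K\) if
\[
|\Tr HZ|^2\leq t\Tr SR\quad\text{for every link }(Z,R,t).
\]

A \emph{gauge} is a sublinear, monotone function \(h:\Herm(A)\to\mathbb R\) such that \(h(R)\geq\|R\|\) for \(R\succeq0\). By the Hahn--Banach theorem, \(h(R)=\max_{S\in\mathcal S_h}\Tr SR\), where
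\[
\mathcal S_h:=\{S\in\Herm(A):\Tr SR\leq h(R)\text{ for all }R\in\Herm(A)\}.
\]
This set is compact and convex, and its elements are positive semidefinite because \(h\) is monotone. Define
\[
\nu_h(Z):=\inf\max\{t,h(R)\}=\inf\sqrt{t\,h(R)},
\]
where both infima run over the links \((Z,R,t)\) with the given \(Z\). They are finite and equal by Lemma~\ref{lem:links}(ii). Since the links form a convex cone, parts (i) and (ii) of that lemma show that \(\nu_h\) is a norm with \(\nu_h\geq\|\cdot\|\).

\begin{lemma}\label{lem:dual}
\emph{(i)} If \((H_i,S_i)\) is a dual pair for \(K_i\), \(i=1,2\), then \((H_1\otimes H_2,S_1\otimes S_2)\) is a dual pair for \(K_1\otimes K_2\).

\emph{(ii)} If \(h\) is a gauge and \(\nu_h^*(H)\leq1\), then \((H,S)\) is a dual pair for some \(S\in\mathcal S_h\).

\emph{(iii)} Let \(B=\bigoplus_fB_f\) be an orthogonal decomposition, and let \(\ran P=\bigoplus_f\ran V_f\) with \(V_f:E_f\to A\otimes B_f\). Suppose that \(S\succeq0\) and that for each \(f\) there are \(M_f\in\mathcal L(E_f)\) and \(N_f:E_f\to A\otimes B_f\) with
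\begin{equation}
(H\otimes I)V_f=N_fM_f,\qquad M_f^\dagger M_f\preceq V_f^\dagger(S\otimes I)V_f,\qquad\Tr_A(N_fN_f^\dagger)\preceq I_{B_f}.
\label{eq:factor}
\end{equation}
Then \((H,S)\) is a dual pair.
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

\begin{theorem}\label{thm:Lambda}
For all Kraus operator spaces \(K,K_1,K_2\),
\[
\Lambda(K_1\otimes K_2)=\Lambda(K_1)\Lambda(K_2),\qquad\Th(K)\leq\Lambda(K)\leq\Th(K)^2 .
\]
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:links}(iii) gives submultiplicativity. For the converse, use the gauge \(h=\lambda_{\max}\). Here \(\mathcal S_h\) is the set of density operators and \(\nu_h(I_A)=\sqrt\Lambda\). By norm duality and Lemma~\ref{lem:dual}(ii), each \(K_i\) has a dual pair \((H_i,S_i)\) with \(\Tr H_i=\sqrt{\Lambda(K_i)}\) and \(\Tr S_i=1\). Their tensor product is a dual pair. Testing it on a link \((I,I,t)\) for \(K_1\otimes K_2\) gives \(\Lambda(K_1)\Lambda(K_2)\leq t\).

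Lemma~\ref{lem:links}(iv) and \eqref{eq:LambdaU} give \(\Uh\leq\Lambda\leq4\Uh^2\). Apply this to \(K^{\otimes n}\), take \(n\)th roots, and use \eqref{eq:reg}.
\end{IEEEproof}

\subsection{Classical--Quantum Channels and R\'enyi Information}

A classical--quantum channel has \(P=\sum_x|x\rangle\langle x|\otimes P_x\). For such a channel, Duan and Winter \cite{DuanWinter} proved that
\begin{equation}
\Th(K)=\min\{\Tr T:T\succeq0,\ \Tr P_xT\geq1\ \text{for all }x\}.
\label{eq:cq}
\end{equation}
For any channel \(\mathcal N\) with Choi operator \(J\), the sandwiched R\'enyi information of order \(1/2\) is \(\widetilde I_{1/2}(\mathcal N)=-2\log\lambda\). Here \(\lambda:=\min_\rho\max_\tau\|J^{1/2}(\rho\otimes\tau^{1/2})\|_1\), and \(\rho,\tau\) range over the density operators on \(A,B\).

\begin{proposition}
If \(K\) is classical--quantum, then \(\Lambda(K)=\Th(K)\). For every channel \(\mathcal N\) with Kraus operator space \(K\), we have \(\log\Lambda(K)\leq\widetilde I_{1/2}(\mathcal N)\).
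\end{proposition}

\begin{IEEEproof}
Let \(T\) be optimal in \eqref{eq:cq}, and put \(a_x:=\Tr P_xT\geq1\). The operators
\[
F:=\sum_xa_x^{-2}|x\rangle\langle x|\otimes P_xTP_x,\qquad X:=\sum_xa_x^{-1}|x\rangle\langle x|\otimes P_xT
\]
together with \(T\) witness the link \((I_A,I_A,\Tr T)\). With Theorem~\ref{thm:Lambda}, this proves the first claim.

For the second, \(\begin{psmallmatrix}J&X\\X^\dagger&I_A\otimes\tau\end{psmallmatrix}\succeq0\) holds exactly when \(X=J^{1/2}C(I_A\otimes\tau^{1/2})\) for a contraction \(C\). These pairs \((X,\tau)\) form a compact convex set, and \(\lambda=\min_\rho\max_{X,\tau}\re\Tr(\rho\Tr_BX)\). By the minimax theorem, one of them has \(Z+Z^\dagger\succeq2\lambda I\), where \(Z:=\Tr_BX\). Then \((Z,I_A,1)\) is a link and \(\|\lambda Z^{-1}\|\leq1\). Lemma~\ref{lem:links}(ii) gives \(\Lambda\leq\lambda^{-2}\).
\end{IEEEproof}

\section{A Common Refinement of \texorpdfstring{$\Gamma$}{Gamma} and \texorpdfstring{$\Lambda$}{Lambda}}

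A link of the form \((D,D,t)\) is called a \emph{loop}. By Lemma~\ref{lem:links}(i) and (iv), a loop satisfies
\begin{equation}
0\preceq D\preceq tI_A,\qquad\Tr SD\leq t\quad\text{for every feasible }S.
\label{eq:loop}
\end{equation}

\begin{definition}
Let \(\Xi(K)\) be the infimum of all \(t\) for which there is \(D\) such that both \((I_A,D,t)\) and \((D,D,t)\) are links for \(K\).
\end{definition}

\begin{lemma}\label{lem:loop}
For every \(t>\Uh(K)\) there is a loop \(\bigl(D,D,4t(4+\log t)\bigr)\) with \(D\succeq I_A\).
\end{lemma}

\begin{IEEEproof}
Take the link of Proposition~\ref{prop:oneshot} and write \(Z=D_0W\), with \(D_0\succ0\) and \(W\) unitary. Then \((D_0,R,t)\) is a link, the spectrum of \(D_0\) lies in \((1/2,2t)\), and
\[
0\preceq Y:=D_0^{-1/2}RD_0^{-1/2}\preceq D_0^{1/2}WD_0^{-1/2}+D_0^{-1/2}W^\dagger D_0^{1/2}.
\]
Let \(k:=\lceil\log_4(4t)\rceil\leq2+\frac12\log t\). For \(1\leq i\leq k\), let \(\Pi_i\) be the spectral projection of \(D_0\) for the interval \((4^{i-1}/2,4^i/2]\). These projections sum to \(I_A\), and \(\|\Pi_iD_0^{1/2}WD_0^{-1/2}\Pi_i\|\leq2\). Since \(Y\succeq0\), the pinching inequality gives
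\[
Y\preceq k\sum_i\Pi_iY\Pi_i\preceq4kI_A .
\]
Hence \((D_0,4kD_0,t)\) is a link. By Lemma~\ref{lem:links}(ii), so is \((2D_0,2D_0,8kt)\). Take \(D:=2D_0\).
\end{IEEEproof}

\begin{theorem}\label{thm:Xi}
The parameter \(\Xi\) is submultiplicative, and every Kraus operator space satisfies
\[
\Th\leq\Xi\leq\min\bigl\{\Gamma,\ \Lambda,\ 4\Uh(4+\log\Uh)\bigr\}.
\]
\end{theorem}

\begin{IEEEproof}
Submultiplicativity follows from Lemma~\ref{lem:links}(iii). If \((I_A,D,t)\) and \((D,D,t)\) are links and \(S\) is feasible, then \((\Tr S)^2\leq t\Tr SD\leq t^2\). Thus \(\Uh\leq\Xi\), and \eqref{eq:reg} gives \(\Th\leq\Xi\).

Choosing \(D=I_A\) gives \(\Xi\leq\Lambda\). If \((D,D,t)\) is a loop with \(D\succeq I_A\), then \((I_A,D,t)\) is a link, by Lemma~\ref{lem:links}(ii) with \(C=D^{-1}\). So Lemma~\ref{lem:loop} gives the bound in terms of \(\Uh\).

Finally, let \((X,T_0,T_1)\) be feasible in \eqref{sdp:Gamma}. At an arbitrarily small cost we may assume \(T_0,T_1\succ0\). Put \(t_j:=\Tr T_j\), \(F:=X(I_A\otimes T_1^{-1})X^\dagger\) and \(D:=\Tr_BF\). Then \(PF=F\), and \(F\preceq I_A\otimes T_0\) by the Schur complement. Therefore \((F,X,T_1)\) witnesses \((I_A,D,t_1)\), and \((F,F,T_0)\) witnesses \((D,D,t_0)\). Rescaling \(D\) by \(\sqrt{t_1/t_0}\) gives \(\Xi\leq\sqrt{t_0t_1}\leq(t_0+t_1)/2\).
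\end{IEEEproof}

Applying the theorem to \(K^{\otimes n}\) gives a rate of convergence in \eqref{eq:reg} that depends only on the capacity.

\begin{corollary}
For every \(K\) and \(n\geq1\), with \(C:=C_{0,\NS}(K)\),
\[
nC-\log(4+nC)-2\leq\log\Uh(K^{\otimes n})\leq nC .
\]
\end{corollary}

\section{Upper Bounds of Arbitrary Relative Accuracy}

\subsection{Construction of the Hierarchy}

The definition of \(\Xi\) suggests chaining more links. The middle entry of a link is positive, whereas the first entry may be any operator. To exploit this freedom, we dominate the middle entry by an interior value of an analytic function, and use the boundary values as the first entries of new links. Analyticity survives tensor powers, so the maximum principle keeps the bound valid at every block length.

Fix an integer \(q\geq100\), and put
\[
\eta:=\frac1q,\qquad\sigma:=\frac q{q-4},\qquad z_\ell:=\frac{2\pi\ell}{q^4}+\ii\eta\quad(1\leq\ell\leq q^4).
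\]
Let \(\mathcal G\) be the real vector space of functions
\[
G(z)=\sum_{|k|\leq q^3}G_ke^{\ii kz},\qquad G_k\in\mathcal L(A),\quad G_{-k}=G_k^\dagger .
\]
They satisfy \(G(\bar z)=G(z)^\dagger\).

\begin{definition}
Define cones \(\mathcal D_j\subseteq\Herm(A)\times\mathbb R\) as follows. A pair \((R,t)\) lies in \(\mathcal D_0\) if there is a loop \((D,D,t)\) with \(D\succeq R\). It lies in \(\mathcal D_{j+1}\) if there are \(G\in\mathcal G\) and \(R_1,\ldots,R_{q^4}\) such that, for every \(\ell\),
\[
G(0)\succeq\sigma R,\qquad(G(z_\ell),R_\ell,t)\text{ is a link},\qquad(R_\ell,t)\in\mathcal D_j .
\]
Set \(h_j(R):=\inf\{t:(R,t)\in\mathcal D_j\}\) and \(\Gamma_{m,q}(K):=h_m(I_A)\).
\end{definition}

Unfolding the recursion displays \(\Gamma_{m,q}\) as an SDP with at most \(3q^{4m}\) copies of the constraint \eqref{eq:link}. All its other matrix variables act on \(A\), and there are \(O(q^{4m})\) of them.

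\begin{proposition}\label{prop:valid}
Each \(h_j\) is a gauge with \(h_j(I_A)\leq\sigma^2\Lambda\). If \(R\succeq0\) and \(S\) is feasible for \(K^{\otimes n}\), then
\begin{equation}
\Tr SR^{\otimes n}\leq h_j(R)^n .
\label{eq:valid}
\end{equation}
In particular, \(\Th(K)\leq\Gamma_{m,q}(K)\).
\end{proposition}

\begin{IEEEproof}
By construction, \(h_j\) is nonnegative, sublinear and monotone. A bound on \(h_j(I_A)\) therefore makes it finite. Since density operators are feasible, \eqref{eq:valid} with \(n=1\) gives \(h_j(R)\geq\|R\|\) for \(R\succeq0\). It thus suffices to prove the two stated inequalities, which we do by induction.

For \(j=0\) we have \(h_0(I_A)\leq\Lambda\), and \eqref{eq:valid} follows from \eqref{eq:loop} applied to the tensor power of a loop.

Assume the claims for \(j\), and write \(\nu_j:=\nu_{h_j}\). The definition gives
\begin{equation}
h_{j+1}(R)=\inf\Bigl\{\max_\ell\nu_j(G(z_\ell)):G\in\mathcal G,\ G(0)\succeq\sigma R\Bigr\}.
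\label{eq:recursion}
\end{equation}
The constant function \(G=\sigma I_A\) yields \(h_{j+1}(I_A)\leq\sigma\sqrt{\Lambda h_j(I_A)}\leq\sigma^2\Lambda\).

For any link \((Z,R',t)\), Lemma~\ref{lem:links}(iii) and (iv) and the induction hypothesis give \(|\Tr SZ^{\otimes n}|^2\leq(t\,h_j(R'))^n\). Hence \(|\Tr SZ^{\otimes n}|\leq\nu_j(Z)^n\) for every \(Z\). Now let \(G(0)\succeq\sigma R\succeq0\). The function \(f(z):=\Tr SG(z)^{\otimes n}\) is entire and periodic, and \(f(\bar z)=\overline{f(z)}\). The maximum principle on \(|\im z|\leq\eta\) and \eqref{eq:sampling} give
\[
\sigma^n\Tr SR^{\otimes n}\leq f(0)\leq\sup_\theta\nu_j(G(\theta+\ii\eta))^n\leq\sigma^n\max_\ell\nu_j(G(z_\ell))^n .
\]
This proves \eqref{eq:valid} for \(j+1\). The last claim follows from \eqref{eq:reg} with \(R=I_A\).
\end{IEEEproof}

\subsection{Lower Bounds on the Capacity}

To prove accuracy, we must convert dual solutions into achievable rates. For \(H\in\mathcal L(A)\), define
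\[
\mu(H):=\sup\bigl\{|\Tr H^{\otimes n}D|^{1/n}:n\geq1,\ (D,D,1)\text{ is a loop for }K^{\otimes n}\bigr\}.
\]
This quantity appears only in the proofs.

\begin{lemma}\label{lem:mu}
\emph{(i)} We have \(\mu(cH)=|c|\mu(H)\) for \(c\in\mathbb C\), and \(\mu(H)\leq\|H\|_1\).

\emph{(ii)} If \((H,S)\) is a dual pair, then \(\mu(H)^2\leq\mu(S)\).

\emph{(iii)} If \(S\succeq0\), then \(\Tr S\leq\mu(S)\,\Th(K)\).

\emph{(iv)} If \(S\succeq0\), then \(\mu(H+S)\leq\mu(H)+\Tr S\).

\emph{(v)} Let \(\eta>0\) be arbitrary. Let \(\Omega:\mathbb C\to\mathcal L(A)\) be entire, of at most exponential growth on \(|\im z|\leq\eta\), and such that \(\Omega(\bar z)=\Omega(z)^\dagger\). If \(u\) is continuous and \(\mu(\Omega(x+\ii\eta))\leq u(x)\) for all real \(x\), then \(\mu(\Omega(0))\leq\int u(x)\beta_\eta(x)\,dx\).
\end{lemma}

\begin{IEEEproof}
Part (i) holds because \(0\preceq D\preceq I\). For (ii), Lemma~\ref{lem:dual}(i) gives \(|\Tr H^{\otimes n}D|^2\leq\Tr S^{\otimes n}D\).

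For (iii), apply Lemma~\ref{lem:loop} to \(K^{\otimes n}\) with \(t=2\Th^n\). We obtain a loop \((D,D,t_n)\) with \(D\succeq I\) and \(t_n^{1/n}\to\Th\). Then \((\Tr S)^n\leq\Tr S^{\otimes n}D\leq t_n\mu(S)^n\), and we let \(n\to\infty\).

For (iv), write \(S=s\omega\) with \(\omega\) a density operator. Take a witness of a loop \((D,D,1)\) for \(K^{\otimes n}\), and apply the completely positive map \(\Tr_{AB}[(\omega\otimes I_B)\,\cdot\,]\) to one of the \(n\) copies in each block. The result is a witness of a loop \((D',D',1)\) for \(K^{\otimes(n-1)}\), where \(D'\) is obtained by contracting that copy of \(D\) with \(\omega\). Hence a term of \(\Tr(H+S)^{\otimes n}D\) with \(j\) factors \(H\) has modulus at most \(\mu(H)^js^{n-j}\); for \(j=0\) we use \(D\preceq I\). Summing over the terms proves (iv).

For (v), apply \eqref{eq:hirschman} to \(f(z)=\Tr\Omega(z)^{\otimes n}D\), divide by \(n\), and use Jensen's inequality.
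\end{IEEEproof}

The next lemma supplies the duality for the recursion \eqref{eq:recursion}. Its proof is in Appendix~\ref{app:analytic}.

\begin{lemma}\label{lem:analytic}
Let \(\nu\) be a norm on \(\mathcal L(A)\) with \(\nu\geq\|\cdot\|\), and suppose that \(\mu\leq a\nu^*\). If \(S\succeq0\) satisfies \(\Tr SG(0)\leq\max_\ell\nu(G(z_\ell))\) for all \(G\in\mathcal G\), then
\[
\mu(S)\leq a\,q\sinh(1/q)\Bigl(\frac{q+1}{q-1}+2qe^{-q}\Tr S\Bigr).
\]
\end{lemma}

\subsection{Convergence of the Hierarchy}

\begin{theorem}\label{thm:hierarchy}
For every \(K\) and all integers \(m\geq0\) and \(q\geq\max\{100,4\ln\Th(K)\}\),
\[
\Th(K)\leq\Gamma_{m,q}(K)\leq e^{13/q}\,\Th(K)^{1+2^{1-m}} .
\]
\end{theorem}

\begin{IEEEproof}
The lower bound is Proposition~\ref{prop:valid}. Put \(c_j:=\sup\{\mu(S):S\in\mathcal S_{h_j}\}\). By Lemma~\ref{lem:mu}(i), \(c_0\leq h_0(I_A)\leq\Lambda\). Lemmas~\ref{lem:dual}(ii) and~\ref{lem:mu}(ii) show that \(\mu\leq\sqrt{c_j}\,\nu_j^*\).

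Let \(S\in\mathcal S_{h_{j+1}}\). By \eqref{eq:recursion}, every \(G\in\mathcal G\) satisfies
\[
\Tr[(S/\sigma)G(0)]\leq h_{j+1}(G(0)/\sigma)\leq\max_\ell\nu_j(G(z_\ell)).
\]
Also \(\Tr(S/\sigma)\leq\sigma\Lambda\leq2\Th^2\leq2e^{q/2}\). Lemma~\ref{lem:analytic}, applied to \(S/\sigma\), gives
\[
c_{j+1}\leq\sigma\,q\sinh(1/q)\Bigl(\frac{q+1}{q-1}+4qe^{-q/2}\Bigr)\sqrt{c_j}\leq e^{6.5/q}\sqrt{c_j}.
\]
Indeed, for \(q\geq100\) the natural logarithms of the three factors in front of \(\sqrt{c_j}\) are at most \(4.2/q\), \(0.1/q\) and \(2.1/q\). Iterating,
\[
c_m\leq e^{13/q}\Lambda^{2^{-m}}\leq e^{13/q}\,\Th^{2^{1-m}} .
\]
Choose \(S\in\mathcal S_{h_m}\) with \(\Tr S=h_m(I_A)\). Lemma~\ref{lem:mu}(iii) gives \(\Gamma_{m,q}\leq c_m\Th\).
\end{IEEEproof}

\subsection{General Bounds}

For fixed \(q\), Theorem~\ref{thm:hierarchy} does not give a small relative error when the capacity is very small or very large. These are precisely the cases in which \(\Xi\) is accurate. For \(0<\varepsilon\leq1\), we therefore define
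\[
\Gamma_\varepsilon:=\min\{\Xi,\Gamma_{m,q}\},\qquad m:=\lceil\log(4/\varepsilon)\rceil,\quad q:=\lceil500/\varepsilon^3\rceil .
\]
This minimum is the value of a single SDP. Minimize \(t+t'\) subject to \(0\leq\lambda\leq1\), the conditions that \((\lambda I_A,D,t)\) and \((D,D,t)\) be links, and \(((1-\lambda)I_A,t')\in\mathcal D_m\). By homogeneity, the value for fixed \(\lambda\) is \(\lambda\Xi+(1-\lambda)\Gamma_{m,q}\).

\begin{theorem}\label{thm:main}
For every \(0<\varepsilon\leq1\) and every Kraus operator space \(K\),
\[
\Th(K)\leq\Gamma_\varepsilon(K)\leq\min\bigl\{\Gamma(K),\ \Lambda(K),\ \Th(K)^{1+\varepsilon}\bigr\}.
\]
The SDP for \(\Gamma_\varepsilon\) contains \(2^{O(\log^2(2/\varepsilon))}\) copies of \eqref{eq:link}, with an absolute implied constant.
\end{theorem}

\begin{IEEEproof}
The number of copies is at most \(3q^{4m}+2\). By Theorem~\ref{thm:Xi} and Proposition~\ref{prop:valid}, only \(\Gamma_\varepsilon\leq\Th^{1+\varepsilon}\) remains to be shown. Write \(\Th=1+u=2^C\).

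Suppose that \(u\leq\varepsilon^2/16\). Then \((\sqrt{1+u}+\sqrt u)^2\leq e^{2\sqrt u}\leq1+\varepsilon\). Using \eqref{eq:LambdaU} with \(t=\Th\) and Bernoulli's inequality,
\[
\Xi\leq\Lambda\leq1+(1+\varepsilon)u\leq\Th^{1+\varepsilon}.
\]

Suppose that \(C\geq9/\varepsilon^2\). Then \(\varepsilon C\geq9\), so \(2^{\varepsilon C}\geq(\varepsilon C)^2\geq9C\geq4(4+C)\). Theorem~\ref{thm:Xi} gives \(\Xi\leq4(4+C)\Th\leq\Th^{1+\varepsilon}\).

In the remaining case \(\varepsilon^2/17\leq\ln\Th\leq9/\varepsilon^2\), so Theorem~\ref{thm:hierarchy} applies. We have \(2^{1-m}\leq\varepsilon/2\) and \(13/q\leq\varepsilon^3/34\leq(\varepsilon/2)\ln\Th\). Hence \(\Gamma_{m,q}\leq\Th^{1+\varepsilon}\).
\end{IEEEproof}

\section{Amplitude Damping and the Absence of an Exact Program}

\subsection{The Capacity of the Amplitude Damping Channel}

Let \(0<\gamma<1\) and \(w:=1-\gamma\). The amplitude damping channel has Kraus operators \(|0\rangle\langle0|+\sqrt w\,|1\rangle\langle1|\) and \(\sqrt\gamma\,|0\rangle\langle1|\). Its Kraus operator space \(K_\gamma\) corresponds to the span of
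\[
|e_0\rangle:=|00\rangle+\sqrt w\,|11\rangle,\qquad|e_1\rangle:=|10\rangle
\]
in \(A\otimes B\). Let \(x_0:=1\) and \(x_{j+1}:=x_j^2+w\).

\begin{theorem}\label{thm:AD}
For \(0<\gamma<1\) and every \(m\geq1\),
\[
x_m^{1/2^m}\leq\Th(K_\gamma)\leq x_m^{1/(2^m-1)} .
\]
Consequently, \(C_{0,\NS}(K_\gamma)=\lim_{m\to\infty}2^{-m}\log x_m\).
\end{theorem}

\begin{IEEEproof}
Put \(R_j:=\diag(1,x_j)\) and \(X:=|e_0\rangle\langle00|+x_j|e_1\rangle\langle10|\). Then \((XX^\dagger,X,|0\rangle\langle0|)\) witnesses the link \((R_j,R_{j+1},1)\). If \(S\) is feasible for \(K_\gamma^{\otimes n}\), Lemma~\ref{lem:links} gives \((\Tr SR_j^{\otimes n})^2\leq\Tr SR_{j+1}^{\otimes n}\). Therefore
\[
(\Tr S)^{2^m}\leq\Tr SR_m^{\otimes n}\leq x_m^n\Tr S,
\]
which proves the upper bound.

For the lower bound, start from \(S_m:=|1\rangle\langle1|\) and work backwards. Given \(S_{j+1}=\diag(a,b)\) with \(a\geq0\) and \(b>0\), set
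\[
y:=\Tr S_{j+1}R_{j+1}=a+wb+x_j^2b,\qquad S_j:=y^{-1/2}\diag(a+wb,\ x_jb).
\]
Then \(\Tr S_jR_j=\sqrt y\), and hence \(\Tr S_0=x_m^{1/2^m}\). Let \(V\) have columns \(e_0,e_1\), and define \(M\succ0\) by \(M^2=V^\dagger(S_{j+1}\otimes I)V=\diag(a+wb,b)\). The operator \(N:=(S_j\otimes I)VM^{-1}\) satisfies
\[
\Tr_A(NN^\dagger)=\diag\Bigl(1,\ \frac{wb}{a+wb}\cdot\frac{x_j^2b}{y}\Bigr)\preceq I_B .
\]
By Lemma~\ref{lem:dual}(iii), \((S_j,S_{j+1})\) is a dual pair. Since \(\mu(S_m)\leq1\), Lemma~\ref{lem:mu}(ii) gives \(\mu(S_0)\leq1\), and Lemma~\ref{lem:mu}(iii) gives \(\Th\geq\Tr S_0\).

The ratio of the logarithms of the two bounds tends to \(1\), which gives the limit.
\end{IEEEproof}

For example, \(\Th(K_{3/4})\approx1.1725\), compared with the lower bound \(9/8\) in \cite{DuanWang}.

\subsection{The Capacity Is Not Semialgebraic}

\begin{theorem}\label{thm:noSDP}
As \(w=1-\gamma\downarrow0\), both \(w-\ln\Th(K_\gamma)\) and \(1+w-\Th(K_\gamma)\) lie between two positive constant multiples of \(w^2\ln(1/w)\). Consequently, no SDP of fixed finite size whose coefficients are semialgebraic functions of the entries of \(P\) has value \(\Th(K)\) for all qubit channels. The same holds for \(C_{0,\NS}(K)\).
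\end{theorem}

\begin{IEEEproof}
The recursion gives
\[
2^{-j}\ln x_j=\sum_{k<j}2^{-k-1}\ln(1+wx_k^{-2}).
\]
Since \(x_k\geq1\), this lies between \(\frac12\ln(1+w)\geq w/4\) and \(w\) for every \(j\geq1\). Thus \(1-x_j^{-2}\) is within absolute constant factors of \(\min\{1,2^jw\}\). Letting \(j\to\infty\) in the same identity yields
\[
w-\ln\Th=w\sum_{j\geq1}2^{-j-1}(1-x_j^{-2})+O(w^2).
\]
The sum has the order of \(\sum_{j\geq1}\min\{2^{-j},w\}\), which is of order \(w\ln(1/w)\). Since \(\Th=1+\ln\Th+O(w^2)\), both estimates follow.

The entries of \(P\) are semialgebraic in \(w\). By the Tarski--Seidenberg theorem, so is the value of any SDP of the stated kind. A positive semialgebraic function on an interval \((0,\delta)\) has a Puiseux expansion at \(0\), and so is asymptotic to \(cw^r\) with \(c>0\) and \(r\) rational \cite{BCR}. This is incompatible with the order \(w^2\ln(1/w)\).
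\end{IEEEproof}

The theorem covers every program in this paper and in \cite{LiLi}. Its proof also applies to the \(n\)th root of such a program evaluated on \(K^{\otimes n}\), for any fixed \(n\).

There is a version for individual channels. Let \(f\) be a polynomial of degree \(d\geq2\) with algebraic coefficients that is not linearly conjugate to \(z^d\) or to plus or minus a Chebyshev polynomial. Let \(\phi\) be its B\"ottcher coordinate, so that \(\phi(f(z))=\phi(z)^d\) near infinity. At algebraic points of sufficiently large modulus, the value of \(\phi\) is transcendental or a root of unity \cite[Theorem~1.4]{Nguyen}; results of this type go back to Becker and Bergweiler \cite{BeckerBergweiler}.

\begin{corollary}
If \(\gamma\in(0,1)\) is algebraic, then \(\Th(K_\gamma)\) is transcendental.
\end{corollary}

\begin{IEEEproof}
The polynomial \(z^2+w\) is of the excluded type only for \(w\in\{0,-2\}\). Its B\"ottcher coordinate has real coefficients and satisfies \(\phi(z)/z\to1\) at infinity. By Theorem~\ref{thm:AD}, \(\phi(x_j)=\Th(K_\gamma)^{2^j}>1\) for large \(j\). This number is not a root of unity, so it is transcendental.
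\end{IEEEproof}

\section{Extremal Families}

Both constructions start from a subspace \(\mathcal V\subseteq A\otimes B'\) that need not come from a channel. Choose a basis \(\{v_i\}\) of \(\mathcal V\), scaled so that \(E:=I_A-\Tr_{B'}\sum_i|v_i\rangle\langle v_i|\succeq I_A/2\). Let \(B:=B'\oplus B_\star\) with \(B_\star\simeq A\), and put \(v_\star:=\sum_kE^{1/2}|k\rangle\otimes|k\rangle\in A\otimes B_\star\). Then \(\sum_i|v_i\rangle\langle v_i|+|v_\star\rangle\langle v_\star|\) is a Choi operator with range \(\mathcal V\oplus\mathbb Cv_\star\). We call the resulting Kraus operator space a \emph{completion} of \(\mathcal V\).

We have \(\langle v_\star|S\otimes I|v_\star\rangle\geq\frac12\Tr S\) for \(S\succeq0\), and the marginal of \((H\otimes I)v_\star\) on \(B_\star\) is at most \(\|H\|^2I\). Hence \eqref{eq:factor} holds for the added summand, with \(M_\star=\|H\|\), whenever
\begin{equation}
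\|H\|^2\leq\tfrac12\Tr S .
\label{eq:completion}
\end{equation}

\subsection{The Exponent in \texorpdfstring{$\Lambda\leq\Th^2$}{Lambda <= Theta squared}}

\begin{proposition}
For every \(s\geq1\) there is a Kraus operator space with \(\Th\leq\Gamma\leq4s\) and \(\Lambda\geq s^2\). Hence the exponent \(2\) in Theorem~\ref{thm:Lambda} is optimal, and \(\Lambda\) and \(\Gamma\) are incomparable.
\end{proposition}

\begin{IEEEproof}
Take an integer \(n\geq2s\), and let \(A:=\mathbb C^2\otimes\mathbb C^n\) and \(B':=\mathbb C^2\). Let \(K\) be a completion of the range of
\[
V\xi:=(|0\rangle\otimes\xi)\otimes|0\rangle+s\,(|1\rangle\otimes\xi)\otimes|1\rangle,\qquad\xi\in\mathbb C^n .
\]
On the two qubits, put \(e:=s^{-1/2}|00\rangle+s^{1/2}|11\rangle\) and \(f:=s^{1/2}|00\rangle+s^{-1/2}|11\rangle\). Then \(X:=|e\rangle\langle f|\otimes I_n\), \(T_0:=2\diag(1/s,s)\) and \(T_1:=2\diag(s,1/s)\) are feasible in \eqref{sdp:Gamma}, because \(|e\rangle\langle e|\preceq I\otimes T_0\) and \(|f\rangle\langle f|\preceq I\otimes T_1\). So \(\Gamma\leq4s\).

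Let \(H:=s|0\rangle\langle0|\otimes I_n/n\) and \(S:=|1\rangle\langle1|\otimes I_n/n\). Condition \eqref{eq:factor} holds for \(V\) with \(M=sn^{-1/2}I\) and \(N\xi=n^{-1/2}(|0\rangle\otimes\xi)\otimes|0\rangle\), and \eqref{eq:completion} holds as well. Thus \((H,S)\) is a dual pair, and \(\Lambda\geq(\Tr H)^2=s^2\).

For \(s>4\) this gives \(\Lambda>\Gamma\). The classical--quantum family of \cite[Sec.~V-E]{LiLi} has \(\Lambda=\Th<\Gamma\).
\end{IEEEproof}

\subsection{The Logarithmic Gap Between \texorpdfstring{$\Uh$}{Upsilon-hat} and \texorpdfstring{$\Th$}{Theta}}

\begin{theorem}
There are Kraus operator spaces with arbitrarily large \(\Uh\) for which
\[
\Th\geq\frac1{240}\,\Uh\log\Uh .
\]
Hence the logarithmic factor in Theorem~\ref{thm:Xi} is optimal up to a constant.
\end{theorem}

\begin{IEEEproof}
Fix an integer \(p\geq5\). Put \(c:=16^p\) and \(d_i:=4^{p+i}\) for \(1\leq i\leq p\). On \(\mathbb C^p\), let
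\[
\Delta:=\diag(d_1,\ldots,d_p),\qquad|\mathbf1\rangle:=\sum_i|i\rangle,\qquad v:=\Delta^{1/2}|\mathbf1\rangle .
\]
Then \(\|\Delta\|=c\) and \(\|v\|^2\leq2c\). Let \(n_0:=2c^3\), \(A_0:=\mathbb C^{n_0}\) and \(\Delta_0:=I_{A_0}\). For \(1\leq j\leq p\), let
\[
n_j:=2c^3\dim A_{j-1},\qquad A_j:=A_{j-1}\otimes\mathbb C^p\otimes\mathbb C^{n_j},\qquad\Delta_j:=I\otimes\Delta\otimes I .
\]
The input space is \(A:=\bigoplus_{j=0}^pA_j\). Operators on \(A_j\), including \(\Delta_j^{-1}\), are extended to \(A\) by zero. Take mutually orthogonal output spaces \(B_j:=\mathbb C|*_j\rangle\oplus\mathbb C^{n_{j+1}}\), with \(n_{p+1}:=0\). Define \(V_j:A_j\to A\otimes B_j\) by
\[
V_j\xi:=\Delta_j\xi\otimes|*_j\rangle+\sqrt c\sum_{k=1}^{n_{j+1}}(\xi\otimes v\otimes|k\rangle)\otimes|k\rangle,
\]
where the vector in parentheses lies in \(A_{j+1}\). Let \(K\) be a completion of \(\bigoplus_j\ran V_j\).

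\emph{Upper bound on \(\Uh\).} Let \(O_{j+1}:=I\otimes|v\rangle\langle v|\otimes I\) on \(A_{j+1}\), with \(O_{p+1}:=0\). For a contraction \(C:A\to A_j\), the triple \(\bigl(V_jV_j^\dagger,\ V_j(C\otimes\langle*_j|),\ |*_j\rangle\langle*_j|\bigr)\) witnesses the link \((\Delta_jC,\ \Delta_j^2+cO_{j+1},\ 1)\). Let \(S\) be feasible, and put \(s_j:=\|S\Delta_j\|_1\) and \(s_{p+1}:=0\). Optimizing over \(C\) in Lemma~\ref{lem:links}(iv) gives
\[
s_j^2\leq\Tr S\Delta_j^2+c\Tr SO_{j+1}.
\]
The first term is at most \(cs_j\). For the second, write \(|v\rangle\langle v|=\Delta Y+Y\Delta\), where \(Y_{ik}=\sqrt{d_id_k}/(d_i+d_k)\). The symmetric matrix \(Y\) has \(Y_{ii}=1/2\) and \(0\leq Y_{ik}\leq2^{-|i-k|}\), so its row sums give \(\|Y\|\leq5/2\). Hence \(\Tr SO_{j+1}\leq5s_{j+1}\). It follows that \(\max_js_j\leq6c\), and
\[
\Tr S\leq s_0+\frac1{d_1}\sum_{j=1}^ps_j\leq12c .
\]
Thus \(\Uh\leq12c\).

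\emph{Lower bound on \(\Th\).} Let \(y_p:=1\) and \(y_j:=\sqrt{cp\,y_{j+1}/2}\), so that \(y_j\leq cp/2\leq c^2\). We show by downward induction on \(j\) that
\begin{equation}
\mu(y_jW\Delta_j^{-1})\leq1\quad\text{for all }W=W'\otimes I_{n_j}/n_j\in\mathcal L(A_j)\text{ with }\|W\|_1\leq1.
\label{eq:claim}
\end{equation}
For \(j=p\) this follows from Lemma~\ref{lem:mu}(i). Let \(j<p\), and write \(H:=y_jW\Delta_j^{-1}=H'\otimes I_{n_j}/n_j\), where \(\|H'\|_1\leq c^2\). Let \(W=U|W|\) be a polar decomposition. On \(A_{j+1}\), consider
\[
\Omega(z):=\frac{y_{j+1}}p\,|W|\otimes\Delta^{-\ii z-1/2}|\mathbf1\rangle\langle\mathbf1|\Delta^{\ii z-1/2}\otimes\frac{I_{n_{j+1}}}{n_{j+1}} .
\]
For \(\im z=1/2\), this operator has the form in \eqref{eq:claim} with index \(j+1\). Lemma~\ref{lem:mu}(v) with \(\eta=1/2\) gives \(\mu(\Omega(0))\leq1\). Let \(\omega\) be the maximally mixed state on \(A_{j-1}\), or on \(A_0\) if \(j=0\), and put \(S:=(\Omega(0)+\omega)/2\succeq0\). By Lemma~\ref{lem:mu}(iv), \(\mu(S)\leq1\).

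By Lemma~\ref{lem:mu}(ii), it now suffices to show that \((H,S)\) is a dual pair. We verify \eqref{eq:factor} for each summand.

For \(V_j\), we have \((H\otimes I)V_j=y_jW\otimes|*_j\rangle\). Since \(\langle v|\Delta^{-1/2}|\mathbf1\rangle=p\),
\[
V_j^\dagger(S\otimes I)V_j\succeq\tfrac12cp\,y_{j+1}|W|=y_j^2|W| .
\]
So we may take \(M=y_j|W|^{1/2}\) and \(N=U|W|^{1/2}\otimes|*_j\rangle\).

For \(V_{j-1}\), when \(j\geq1\), let \(a:=\dim A_{j-1}\). The term \(\omega/2\) gives \(V_{j-1}^\dagger(S\otimes I)V_{j-1}\succeq I/(2a)\). Take \(M=(2a)^{-1/2}I\) and \(N=\sqrt{2a}\,(H\otimes I)V_{j-1}\). Then
\[
\|\Tr_A(NN^\dagger)\|=\frac{2ac}{n_j^2}\,\|H'(I\otimes v)\|_2^2\leq\frac{4ac^6}{n_j^2}\leq1 .
\]

All other \(V_f\) satisfy \((H\otimes I)V_f=0\). Finally, \eqref{eq:completion} holds because \(\|H\|\leq c^2/n_j\leq1/2\) and \(\Tr S\geq1/2\). This proves \eqref{eq:claim}.

Taking \(j=0\) and \(W=I_{A_0}/n_0\), Lemma~\ref{lem:mu}(iii) yields
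\[
\Th\geq y_0=(cp/2)^{1-2^{-p}}\geq cp/4,
\]
where we used \(cp/2\leq2^{5p}\) and \(5p\leq2^p\). On the other hand, \(\Uh\log\Uh\leq12c(4p+4)\leq60cp\). This proves the stated inequality. As \(p\to\infty\) we have \(\Th\to\infty\), and hence \(\Uh\to\infty\) by Theorem~\ref{thm:Xi}.
\end{IEEEproof}

\appendices

\section{Duality for Links}\label{app:dual}

We prove Lemma~\ref{lem:dual}. By Lemma~\ref{lem:links}(ii), we may change the phase of \(Z\) and replace \((R,t)\) by \((sR,t/s)\). Therefore, for \(S\succeq0\), the pair \((H,S)\) is dual if and only if
\begin{equation}
2\re\Tr HZ\leq t+\Tr SR\quad\text{for every link }(Z,R,t).
\label{eq:linear}
\end{equation}
We claim that \eqref{eq:linear} holds if and only if there are \(W,Y\in\mathcal L(A\otimes B)\) with
\begin{equation}
\begin{pmatrix}S\otimes I_B&W^\dagger\\W&Y\end{pmatrix}\succeq0,\qquad WP=(H\otimes I_B)P,\qquad\Tr_AY\preceq I_B .
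\label{eq:certificate}
\end{equation}

Assume \eqref{eq:certificate}. Changing the sign of the off-diagonal blocks preserves positivity. Pairing the resulting matrix with the block matrix in \eqref{eq:link} gives
\[
0\leq\Tr[(S\otimes I_B)F]-2\re\Tr WX+\Tr[Y(I_A\otimes T)].
\]
Since \(WX=WPX=(H\otimes I_B)X\), this implies \eqref{eq:linear}.

Conversely, the matrices \(\begin{psmallmatrix}F&X\\X^\dagger&I_A\otimes T\end{psmallmatrix}\) with \(F,T\) Hermitian and \(PX=X\) form a real vector space containing the identity. By \eqref{eq:linear}, the functional
\[
\Tr[(S\otimes I_B)F]-2\re\Tr[(H\otimes I_B)X]+\Tr T
\]
is nonnegative on the positive semidefinite elements of this space. By Krein's extension theorem, it is the restriction of the pairing with some matrix \(\begin{psmallmatrix}S'&-W^\dagger\\-W&Y\end{psmallmatrix}\succeq0\). Comparing the coefficients of \(F\), \(X\) and \(T\) gives \(S'=S\otimes I_B\), \(WP=(H\otimes I_B)P\) and \(\Tr_AY=I_B\). This proves the claim.

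Part (i) follows because \eqref{eq:certificate} is preserved by tensor products, by \eqref{eq:tensor}.

For (ii), \(\nu_h^*(H)\leq1\) gives \(2\re\Tr HZ\leq2\sqrt{t\,h(R)}\leq t+h(R)\) for every link. Thus
\[
\inf_{(Z,R,t)}\ \max_{S\in\mathcal S_h}\ \bigl[t+\Tr SR-2\re\Tr HZ\bigr]\geq0 .
\]
The bracket is affine in the link and in \(S\), the links form a convex set, and \(\mathcal S_h\) is compact and convex. The minimax theorem provides a single \(S\in\mathcal S_h\) satisfying \eqref{eq:linear}.

For (iii), let \(V,M,N\) be the direct sums of the \(V_f,M_f,N_f\). They satisfy \eqref{eq:factor}, because the spaces \(B_f\) are orthogonal. Douglas' lemma gives \(M=C(S^{1/2}\otimes I_B)V\) for a contraction \(C\). Put \(W:=NC(S^{1/2}\otimes I_B)\) and \(Y:=NCC^\dagger N^\dagger\). The block matrix in \eqref{eq:certificate} is then a Gram matrix, and \(\Tr_AY\preceq I_B\). Moreover, \(WV=NM=(H\otimes I_B)V\). So \eqref{eq:certificate} holds.

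\section{Duality for Trigonometric Polynomials}\label{app:analytic}

We prove Lemma~\ref{lem:analytic} by constructing an entire function \(\Omega\) with \(\Omega(0)=S\) to which Lemma~\ref{lem:mu}(v) applies. Recall that \(\eta=1/q\).

\subsection{Dual Variables}

By hypothesis, \((G(z_\ell))_\ell\mapsto\Tr SG(0)\) is a well-defined real functional on a subspace of \(\mathcal L(A)^{q^4}\), of norm at most \(1\) with respect to \(\max_\ell\nu\). The Hahn--Banach theorem gives operators \(H_\ell\) with \(\sum_\ell\nu^*(H_\ell)\leq1\) and
\[
\Tr SG(0)=\re\sum_\ell\Tr H_\ell G(z_\ell)\qquad(G\in\mathcal G).
\]
Put \(\widehat H_k:=\sum_\ell H_\ell e^{\ii kz_\ell}\). Testing on \(G(z)=Ce^{\ii kz}+C^\dagger e^{-\ii kz}\) with arbitrary \(C\) shows that
\begin{equation}
\widehat H_k+\widehat H_{-k}^\dagger=2S\qquad(|k|\leq q^3).
\label{eq:fourier}
\end{equation}

\subsection{A Periodic Meromorphic Function}

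Let \(\mathsf F_N(\theta):=\sum_{|k|<N}(1-|k|/N)e^{\ii k\theta}\) be the Fej\'er kernel, which is nonnegative and has mean \(1\). Consider the de la Vall\'ee Poussin kernel
\[
\kappa(\theta)=\sum_k\kappa_ke^{\ii k\theta}:=\frac{q\,\mathsf F_{q^3}(\theta)-\mathsf F_{q^2}(\theta)}{q-1}.
\]
Its coefficients satisfy \(\kappa_{-k}=\kappa_k\in[0,1]\), with \(\kappa_k=1\) for \(|k|\leq q^2\) and \(\kappa_k=0\) for \(|k|\geq q^3\). The mean of \(|\kappa|\) is at most \((q+1)/(q-1)\). Define
\[
\Psi(z):=\sum_k\kappa_k(\widehat H_k-S)e^{-\ii kz}+\ii S\Bigl(\cot\frac z2-2\sum_{k\geq1}\kappa_k\sin kz\Bigr).
\]
This function is \(2\pi\)-periodic. Its only singularities are simple poles at \(2\pi\mathbb Z\), with residue \(2\ii S\). By \eqref{eq:fourier}, \(\Psi(\bar z)=-\Psi(z)^\dagger\).

For \(\im z>0\) we have \(\ii\cot(z/2)=1+2\sum_{k\geq1}e^{\ii kz}\). On the line \(z=\theta+\ii\eta\), therefore,
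\[
\Psi(z)=\sum_\ell H_\ell\,\kappa(\re z_\ell-\theta)+2S\sum_{k>q^2}(1-\kappa_k)e^{\ii kz}.
\]
The last sum has modulus at most \(\sum_{k>q^2}e^{-k/q}\leq qe^{-q}\). Also \(\nu^*(S)\leq\Tr S\), because \(\nu\geq\|\cdot\|\). Hence
\begin{equation}
\frac1{2\pi}\int_0^{2\pi}\nu^*\bigl(\Psi(\theta+\ii\eta)\bigr)\,d\theta\leq\frac{q+1}{q-1}+2qe^{-q}\Tr S .
\label{eq:meanPsi}
\end{equation}

\subsection{Removing the Poles}

Let
\[
g(z):=\frac{\sin(z/2)}{z/2}=\int_{-1/2}^{1/2}e^{\ii zs}\,ds .
\]
The numbers \(g(z+2\pi j)\), \(j\in\mathbb Z\), are the Fourier coefficients of \(s\mapsto e^{\ii zs}\) on \([-1/2,1/2]\). Parseval's identity gives
\begin{equation}
\sum_{j\in\mathbb Z}|g(\theta+2\pi j+\ii\eta)|^2=\int_{-1/2}^{1/2}e^{-2\eta s}\,ds=\frac{\sinh\eta}\eta .
\label{eq:parseval}
\end{equation}
Now set
\[
\Omega(z):=-\frac{\ii\eta}\pi\,\Psi(z)\,g(z)^2\sinh\frac{\pi z}{2\eta}.
\]
The hyperbolic sine cancels the pole at \(0\), and \(g\) cancels the others. Thus \(\Omega\) is entire, \(\Omega(0)=S\), and \(\Omega(\bar z)=\Omega(z)^\dagger\). It grows at most exponentially on the strip, since \(\Psi(z)\sin^2(z/2)\) is entire and periodic.

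For \(z=x+\ii\eta\) we have \(|\sinh(\pi z/2\eta)|=\cosh(\pi x/2\eta)\), which cancels the hyperbolic cosine in \(\beta_\eta\). Apply Lemma~\ref{lem:mu}(v) with \(u(x)=a\nu^*(\Omega(x+\ii\eta))\), and then use the periodicity of \(\Psi\) and \eqref{eq:parseval}:
\[
\mu(S)\leq\frac a{2\pi}\int_{\mathbb R}\nu^*\bigl(\Psi(x+\ii\eta)\bigr)\,|g(x+\ii\eta)|^2\,dx
=a\,\frac{\sinh\eta}\eta\cdot\frac1{2\pi}\int_0^{2\pi}\nu^*\bigl(\Psi(\theta+\ii\eta)\bigr)\,d\theta .
\]
Together with \eqref{eq:meanPsi}, this proves Lemma~\ref{lem:analytic}.

\end{document}
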